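# Minimax Empirical Bayes Denoising in High and Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes learns the optimal denoiser for an unknown prior from noisy observations alone. Under Gaussian noise, the known nonparametric regret bounds have the form $(\log n)^{O(d)}/n$, which is vacuous once the dimension $d$ exceeds about $\log n/\log\log n$. We determine the minimax regret for arbitrary priors on a ball of fixed radius $R$, up to a constant when $n$ is polynomial in $d$ and up to $n^{o(1)}$ in every dimension. In the polynomial regime it is $\Theta(\sqrt{d/n})$. For $d=(\log n)^\beta$ with $\beta\ge1$ it is $n^{-\beta/(2\beta-1)+o(1)}$. The same rates hold for estimating the Gaussian mixture density. A robust moment estimator attains them, whereas nonparametric maximum likelihood needs $e^{(1+o(1))R\sqrt d}$ observations to be consistent. We also find the optimal exponent for priors on infinite-dimensional Sobolev balls, and the exact exponential growth of the sample complexity with the radius.

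## 1 Introduction

In many learning problems clean signals are never observed, and a denoiser has to be learned from corrupted data. Empirical Bayes (Robbins, 1956) treats the signals as draws from an unknown prior. It measures a learned denoiser by its regret, the excess mean squared error over the posterior mean. Under Gaussian noise the regret equals the score matching error for the law of the observations. It therefore also describes how well a diffusion model can be trained on noisy data, at the noise level of those data.

The problem is well understood in fixed dimension. Jiang and Zhang (2009) obtained nearly parametric regret on the line using the nonparametric maximum likelihood estimator (NPMLE). Polyanskiy and Wu (2021) proved lower bounds, and Chen and Wu (2026) found the sharp relation between regret and Hellinger distance. In $\mathbb R^d$, Saha and Guntuboyina (2020) and Soloff et al. (2021) obtain regret $(\log n)^{O(d)}/n$ for bounded priors, with constants depending on $d$. These guarantees need more than exponentially many observations in $d$. To our knowledge, the optimal rate in growing dimension has remained open, as has the question of whether the NPMLE attains it.

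The situation is similar for the mixture density. Kim and Guntuboyina (2022) give minimax bounds in fixed dimension. Jia et al. (2023) express the minimax rate through a local metric entropy, which remains to be evaluated. Doss et al. (2023) obtain squared Hellinger risk $\Theta(d/n)$ for priors on a ball of fixed radius with a bounded number of atoms. For general mixtures, Li and Barron (1999) and Rakhlin et al. (2005) prove rates of order $n^{-1/2}$, up to logarithms, when the ratios of component densities are bounded. Gaussian components violate that assumption. One can still combine approximation by few atoms with the method of Yang and Barron (1999) to get density risk of order $\sqrt{d\log n/n}$, but this identifies neither the optimal rate nor the regret.

Several things change in high dimension. Reducing regret to Hellinger distance loses an unbounded factor even on the line (Chen and Wu, 2026), so that route cannot give a rate up to constants. The likelihood ratio at a single observation can be as large as $e^{R\sqrt d}$, which lets the NPMLE overfit. Finally, the hard priors have a growing number of atoms, and a sharp lower bound has to count all $d$ degrees of freedom of each.

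**Contributions.** We give one formula for the minimax regret, Hellinger risk and Kullback–Leibler risk in every dimension (Theorem 3.1). It shows that a number of observations linear in $d$ is necessary and sufficient, however many atoms the prior has. In infinite dimensions, we show that learning the whole denoiser for a prior on a Sobolev ball has the same exponent as estimating one function in that ball (Theorem 3.3). For growing radius, the sample complexity is $d$ times the exponential of the Gaussian channel capacity, to leading order in the exponent (Theorem 3.4).

We also locate the consistency threshold of the NPMLE, which is exponential in $\sqrt d$ (Theorem 4.1). The optimal rate is attained instead by a robust form of moment matching.

## 2 Background and Setup

### 2.1 Empirical Bayes Denoising

Let $B_R$ be the closed ball of radius $R$ in $\mathbb R^d$, or in $\ell^2$ when $d=\infty$. Let $\gamma$ be the law of $d$ independent standard Gaussians. For a prior $G$ on $\Theta\subseteq B_R$, we observe
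$$X_i=\theta_i+Z_i,\qquad \theta_i\sim G,\quad Z_i\sim\gamma,\qquad i=1,\dots,n,$$
with all $\theta_i$ and $Z_i$ independent. Let $(\theta,X)$ be a fresh pair, $P_G$ the law of $X$, and $m_G(x)=\mathbb E[\theta\mid X=x]$. The regret of a denoiser $T$ is
$$\operatorname{Reg}(G,T)=\mathbb E|T(X)-\theta|^2-\mathbb E|m_G(X)-\theta|^2=\int|T-m_G|^2\,dP_G .$$
The minimax regret is
$$\mathfrak R_n(\Theta)=\inf_{\hat T}\ \sup_{G}\ \mathbb E\operatorname{Reg}(G,\hat T),$$
where $\hat T$ is any denoiser built from $X_1,\dots,X_n$ and $G$ ranges over all priors on $\Theta$. Likewise, $\mathfrak H_n(\Theta)$ and $\mathfrak K_n(\Theta)$ are the minimax risks of estimating $P_G$ under the losses $\mathsf H^2(P_G,\hat P)=\int(\sqrt{dP_G}-\sqrt{d\hat P})^2$ and $\operatorname{KL}(P_G\|\hat P)$. Since $\mathsf H^2\le\operatorname{KL}$, we have $\mathfrak H_n\le\mathfrak K_n$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $R$ and may change between lines.

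### 2.2 Mixtures Relative to the Noise

We take densities with respect to $\gamma$ and write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$. Put $e_\theta(x)=\exp(\langle\theta,x\rangle-|\theta|^2/2)$. The Cameron–Martin theorem and Bayes' rule give
$$f_G:=\frac{dP_G}{d\gamma}=\int e_\theta\,dG(\theta),\qquad m_G=\frac{\nabla f_G}{f_G},\qquad \nabla f_G=\int\theta\,e_\theta\,dG(\theta).$$
When $d=\infty$, $\langle\theta,x\rangle$ is the almost sure limit of its partial sums, and the last formula defines $\nabla f_G$. For this representation of posterior means in function space, see Pidstrigach et al. (2024) and Baker et al. (2026).

Jensen's inequality gives $1/f_G\le\int e_\theta^{-1}dG$. Hence Minkowski's inequality yields
$$\max\{\|f_G\|_p,\ \|1/f_G\|_p\}\le e^{(p+1)R^2/2},\qquad p\ge1. \tag{1}$$

Let $\mathrm{He}_k$ be the monic Hermite polynomials. The functions $h_\alpha(x)=\prod_j\mathrm{He}_{\alpha_j}(x_j)/\sqrt{\alpha!}$, indexed by finitely supported multi-indices, form an orthonormal basis of $L^2(\gamma)$. The coefficients of $f_G$ are
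$$a_\alpha(G)=\mathbb E\,h_\alpha(X)=\frac1{\sqrt{\alpha!}}\int\theta^\alpha\,dG(\theta).$$
Let $\Pi_k$ project onto the span of the $h_\alpha$ with $|\alpha|=k$. Hypercontractivity (Nelson, 1973) states that
$$\|g\|_4^2\le\sum_{k\ge0}3^k\|\Pi_kg\|_2^2. \tag{2}$$
In particular, if $g=\Pi_kg$, then
$$\mathbb E\,g(X)^2\le\|f_G\|_2\|g\|_4^2\le C\,3^k\|g\|_2^2. \tag{3}$$

All our losses can be compared with these coefficients, with no dependence on the dimension. Define
$$\|G-F\|_*^2=\sum_\alpha4^{|\alpha|}\big(a_\alpha(G)-a_\alpha(F)\big)^2 .$$

**Lemma 2.1.** *Let $G$ and $F$ be priors on $B_R$.*

*(a) For $d\le\infty$, $\ \operatorname{Reg}(G,m_F)+\operatorname{KL}(P_G\|P_F)\le C\|G-F\|_*^2$.*

*(b) Let $d<\infty$ and $k\ge1$. For every denoiser $T$ and probability measure $Q$, both $\operatorname{Reg}(G,T)+\operatorname{Reg}(F,T)$ and $\mathsf H^2(P_G,Q)+\mathsf H^2(P_F,Q)$ are at least*
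$$c\,3^{-k}\sum_{|\alpha|=k}\big(a_\alpha(G)-a_\alpha(F)\big)^2 .$$

*(c) For $d<\infty$, $\ \operatorname{Reg}(G,m_F)\le12(R+R^2)\sqrt{\operatorname{TV}(P_G,P_F)}$.*

The proof is in Appendix A.1.

## 3 The Minimax Regret

We consider two classes of priors.

**Setting 1.** The prior is supported on the ball $B_R\subset\mathbb R^d$, with $2\le d<\infty$.

**Setting 2.** We have $d=\infty$, and the prior is supported on the Sobolev ball $\Theta_s=\{\theta:\sum_jj^{2s}\theta_j^2\le R^2\}$ for some $s>0$.

Setting 1 is the model of Doss et al. (2023) without the bound on the number of atoms. Setting 2 describes random functions observed in white noise.

Let $D_k=\binom{d+k}{k}$ be the number of monomials of degree at most $k$. The rate in Setting 1 is described by
$$\boxed{\ K=\min\{k\ge1:\ k!\,D_k^2\ge nd\},\qquad \rho=\sqrt{\frac{d}{n\,K!}}\ .\ } \tag{4}$$

**Theorem 3.1.** *Assume Setting 1 and $n\ge d$. There is $C$, depending only on $R$, such that each of $\mathfrak R_n(B_R)$, $\mathfrak H_n(B_R)$ and $\mathfrak K_n(B_R)$ lies between $C^{-K}\rho$ and $C^K\rho$.*

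The upper bound comes from the estimator of Section 4.2. For the lower bound we use half of the coordinates to give each atom an address and the other half to store a sign vector. Moments of degree slightly above $K$ read off these sign vectors linearly. The full proof is in Appendix A.3.

**Corollary 3.2.** *Assume Setting 1, and let $r_n$ be any of the three minimax risks.*

*(a) For all $n$ and $d$, $\ r_n\le C\min\{1,\sqrt{d/n}\}$.*

*(b) If $n\le d^A$, then $r_n\ge c_{R,A}\min\{1,\sqrt{d/n}\}$.*

*(c) Uniformly over $d\le n$, we have $r_n=n^{o(1)}\rho$. If $d=(\log n)^{\beta+o(1)}$, then*
$$r_n=\begin{cases}n^{-1+o(1)},&0\le\beta\le1,\\[2pt] n^{-\beta/(2\beta-1)+o(1)},&\beta\ge1.\end{cases}$$

*Proof.* Let $n\ge d$. Part (a) holds because $C^k/\sqrt{k!}$ is bounded in $k$. Since $k!D_k^2\ge d^k$, the assumption in (b) gives $K\le A+2$, which proves (b). For $n<d$, the choices $T=0$ and $\hat P=\gamma$ give $r_n\le R^2$, and monotonicity gives $r_n\ge r_d\ge c$.

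For (c), $(K-1)!\le n^2$ implies $K=O(\log n/\log\log n)$, so $C^K=n^{o(1)}$. Let $k\sim t\log n/\log\log n$. Then $k!=n^{t+o(1)}$, and the bounds $(1+d/k)^k\le D_k\le e^k(1+d/k)^k$ give $D_k=n^{t(\beta-1)_++o(1)}$. So $K$ corresponds to $t=1/(1+2(\beta-1)_+)$, and $\rho=n^{-(1+t)/2+o(1)}$. ∎

The exponent therefore starts to deteriorate near $d=\log n$, where the earlier bounds become vacuous, but it stays above $1/2$ in every polylogarithmic dimension.

By (b), a bound on the norm alone does not permit learning as $d\to\infty$ with $n$ fixed. Any positive smoothness does.

**Theorem 3.3.** *Assume Setting 2. For every $\eta>0$ there are $c,C>0$, depending only on $R,s,\eta$, such that*
$$c\,n^{-\frac{2s}{2s+1}}\le\mathfrak R_n(\Theta_s)\le C\,n^{-\frac{2s}{2s+1}+\eta}.$$

The lower bound already holds for point masses, so allowing arbitrary priors costs nothing in the exponent. The proof is in Appendix A.4.

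So far the radius has been fixed. To describe its effect, let
$$n^*(\varepsilon)=\min\{n:\mathfrak R_n(B_R)\le\varepsilon R^2\},\qquad \kappa=\frac d2\log\Big(1+\frac{R^2}d\Big).$$
Here $R^2$ is the worst-case regret of the zero denoiser, and $\kappa$ is the capacity of the Gaussian channel with total power $R^2$.

**Theorem 3.4.** *There are absolute constants $R_0$ and $C$ such that, in Setting 1 with $R_0\le R\le\sqrt d$ and $0<\varepsilon\le1/100$,*
$$d\,e^{\kappa-CR}\le n^*(\varepsilon)\le d\,e^{\kappa+C_\varepsilon R},$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

In this range $\kappa\ge R^2/4$, so the terms linear in $R$ are of lower order. For $1\ll R\ll\sqrt d$ the sample complexity is $d\,e^{(1/2+o(1))R^2}$. For $R^2=\sigma^2d$ with fixed $\sigma\le1$ it is $(1+\sigma^2)^{d/2}e^{O(\sqrt d)}$.

The proof, in Appendix A.5, uses channel resolvability (Han and Verdú, 1993) and random coding (Shannon, 1957). A related entropy threshold governs memorisation in diffusion models trained on clean data (Biroli et al., 2024).

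## 4 Estimating the Prior

We now compare two ways of fitting a prior $\hat G$ in Setting 1. Both return the denoiser $m_{\hat G}$.

### 4.1 Maximum Likelihood

Let $\hat G_{\rm ML}$ maximise $\sum_i\log f_F(X_i)$ over all priors $F$ on $B_R$. This estimator is given the correct radius, yet it is far from optimal.

**Theorem 4.1.** *Fix $R>0$ and $\eta\in(0,1)$, and let $d\to\infty$.*

*(a) If $\log n\le(1-\eta)R\sqrt d$ and $G$ is the point mass at $(R,0,\dots,0)$, then with probability tending to one, every maximiser satisfies*
$$\operatorname{Reg}(G,m_{\hat G_{\rm ML}})\ge\eta^4R^2/4-o(1).$$

*(b) If $\log n\ge(1+\eta)R\sqrt d$, then $\sup_G\mathbb E\operatorname{Reg}(G,m_{\hat G_{\rm ML}})\to0$.*

Placing mass $1/n$ at $RX_i/|X_i|$ earns log-likelihood about $R\sqrt d-\log n$ at $X_i$. Below the threshold, this forces every fitted atom to align with the noise of some observation. The proof is in Appendix A.6.

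### 4.2 Robust Moment Matching

Write $p_k(G,u)=\int\langle u,\theta\rangle^k\,dG(\theta)$. The multinomial theorem gives
$$\begin{aligned}\sum_{|\alpha|=k}\big(a_\alpha(G)-a_\alpha(F)\big)^2&=\frac1{k!}\int\big(p_k(G,\theta)-p_k(F,\theta)\big)\,d(G-F)(\theta)\\&\le\frac{2R^k}{k!}\sup_{|u|=1}|p_k(G,u)-p_k(F,u)|.\end{aligned} \tag{5}$$
The left side has on the order of $d^k$ terms, while the right side involves only one-dimensional projections. For unit $u$, $\mathrm{He}_k(\langle u,X\rangle)$ is unbiased for $p_k(G,u)$. It has heavy tails, so we use a median of means (see Lugosi and Mendelson, 2019). Fitting a valid prior to estimated moments follows the denoised method of moments of Wu and Yang (2020).

Fix a $1/(2k)$-net $\mathcal N_k$ of the unit sphere with $|\mathcal N_k|\le(5k)^d$.

> **Algorithm 1: Robust Moment Matching**
>
> **Require:** observations $X_1,\dots,X_n$, radius $R$, cut-off $K\ge1$.
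>
> 1. For $|\alpha|<K$, set $\hat a_\alpha=n^{-1}\sum_ih_\alpha(X_i)$.
> 2. Form $d$ disjoint blocks of $\lfloor n/d\rfloor$ observations.
> 3. For $k\ge K$ and $u\in\mathcal N_k$, let $\hat p_k(u)$ be a median of the block averages of $\mathrm{He}_k(\langle u,X_i\rangle)$, clipped to $[-R^k,R^k]$.
> 4. Return a prior $\hat G$ on $B_R$ that minimises
> $$\Lambda(F)=\sum_{|\alpha|<K}4^{|\alpha|}\big(a_\alpha(F)-\hat a_\alpha\big)^2+\sum_{k\ge K}\frac{(4R)^k}{k!}\max_{u\in\mathcal N_k}|p_k(F,u)-\hat p_k(u)|.$$

Clipping makes the series converge uniformly. So $\Lambda$ is weakly continuous on a compact set of priors, and a measurable minimiser exists.

**Proposition 4.2.** *Assume Setting 1 and $n\ge d$. For every cut-off $K\ge1$, Algorithm 1 satisfies*
$$\mathbb E\|\hat G-G\|_*^2\le C^K\left(\frac{D_{K-1}}n+\sqrt{\frac d{n\,K!}}\right).$$

The proof is in Appendix A.2. By Lemma 2.1(a), the same bound holds for the regret and the Kullback–Leibler risk. The cut-off $K=1$ already gives $C\sqrt{d/n}$, and the cut-off in (4) balances the two terms.

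## 5 Conclusion

For signals of bounded norm, nonparametric empirical Bayes needs only linearly many observations in the dimension, although maximum likelihood needs exponentially many in $\sqrt d$. The unavoidable exponential cost is set by the information that one observation can carry about its signal.

Two limitations remain. The factor $C^K$ in Theorem 3.1 is unbounded when $n$ is superpolynomial in $d$, and in fixed dimension the earlier polylogarithmic bounds are more precise. Also, Algorithm 1 uses nets of exponential size, and we do not know whether its rate can be attained in polynomial time.

## References

- Baker, E. L., Denker, A., and Frellsen, J. (2026). Supervised guidance training for infinite-dimensional diffusion models. arXiv:2601.20756.
- Banach, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Math.* 7.
- Biroli, G., Bonnaire, T., de Bortoli, V., and Mézard, M. (2024). Dynamical regimes of diffusion models. *Nature Communications* 15.
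- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
- Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.
- Cohen, A., DeVore, R., and Schwab, C. (2010). Convergence rates of best $N$-term Galerkin approximations for a class of elliptic sPDEs. *Found. Comput. Math.* 10.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.
- Doss, N., Wu, Y., Yang, P., and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51.
- Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39.
- Jia, Z., Polyanskiy, Y., and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. *COLT.*
- Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.
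- Kim, A. K. H. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Stat.* 16.
- Li, J. Q. and Barron, A. R. (1999). Mixture density estimation. *NeurIPS.*
- Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11.
- Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* 19.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Pidstrigach, J., Marzouk, Y., Reich, S., and Wang, S. (2024). Infinite-dimensional diffusion models. *JMLR* 25.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.
- Rakhlin, A., Panchenko, D., and Mukherjee, S. (2005). Risk bounds for mixture density estimation. *ESAIM Probab. Stat.* 9.
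- Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symposium.*
- Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* 48.
- Shannon, C. E. (1957). Certain results in coding theory for noisy channels. *Information and Control* 1.
- Soloff, J. A., Guntuboyina, A., and Sen, B. (2021). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. arXiv:2109.03466.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
- van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

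## A Proofs

### A.1 Proof of Lemma 2.1

Write $\Delta=f_G-f_F$.

**(a)** By (2), $\|\Delta\|_4\le\|G-F\|_*$. The coefficient of $h_\alpha$ in $\partial_if_G$ is $\sqrt{\alpha_i+1}\,a_{\alpha'}(G)$, where $\alpha'$ is $\alpha$ with its $i$th entry increased by one. The triangle inequality in $L^2(\gamma)$ and (2) therefore give
$$\|\nabla\Delta\|_4^2\le\sum_i\|\partial_i\Delta\|_4^2\le\sum_{k\ge1}k\,3^{k-1}\|\Pi_k\Delta\|_2^2\le\|G-F\|_*^2 .$$
We have $f_G(m_G-m_F)=\nabla\Delta-m_F\Delta$ and $|m_F|\le R$. By Cauchy–Schwarz,
$$\operatorname{Reg}(G,m_F)=\int\frac{|\nabla\Delta-m_F\Delta|^2}{f_G}\,d\gamma\le\|1/f_G\|_2\big(\|\nabla\Delta\|_4+R\|\Delta\|_4\big)^2 .$$
Similarly, $\operatorname{KL}(P_G\|P_F)\le\int\Delta^2/f_F\,d\gamma\le\|1/f_F\|_2\|\Delta\|_4^2$. Now apply (1).

**(b)** By Hölder's inequality and (2),
$$\|\Pi_k\Delta\|_2^2=\int\Delta\,\Pi_k\Delta\,d\gamma\le3^{k/2}\|\Delta\|_{4/3}\|\Pi_k\Delta\|_2 .$$
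It therefore suffices to bound both sums of losses below by $c\|\Delta\|_{4/3}^2$.

For the Hellinger loss, Hölder's inequality gives $\|\Delta\|_{4/3}\le\mathsf H(P_G,P_F)\,\|\sqrt{f_G}+\sqrt{f_F}\|_4$. The claim follows from (1) and the triangle inequality for $\mathsf H$.

For the regret, Hölder's inequality gives $\|T-m_G\|_{3/2}\le\operatorname{Reg}(G,T)^{1/2}\|f_G^{-1/2}\|_6$, and likewise for $F$. So $\tau:=\|m_G-m_F\|_{3/2}$ satisfies
$$\tau^2\le C\big(\operatorname{Reg}(G,T)+\operatorname{Reg}(F,T)\big).$$
Let $\psi=\Delta/(f_G+f_F)=\tanh\big(\tfrac12\log(f_G/f_F)\big)$ and $\bar\psi=\int\psi\,d\gamma$. Then $|\nabla\psi|\le|m_G-m_F|/2$. The Gaussian Poincaré inequality $\|\psi-\bar\psi\|_p\le\frac\pi2\|\nabla\psi\|_p$, valid for $1\le p\le2$ (Pisier, 1986), gives $\|\psi-\bar\psi\|_{3/2}\le\tau$. Hence
$$\|\Delta-\bar\psi(f_G+f_F)\|_{4/3}\le\|\psi-\bar\psi\|_{3/2}\|f_G+f_F\|_{12}\le C\tau .$$
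The function on the left has integral $-2\bar\psi$, so $|\bar\psi|\le C\tau$. It follows that $\|\Delta\|_{4/3}\le C\tau$.

**(c)** Let $v=m_G-m_F$ and $g(x)=\langle x-m_F(x),v(x)\rangle-\operatorname{div}v(x)$. For $X=\theta+Z$ with $\theta\in B_R$ fixed,
$$g(X)=\big[\langle Z,v(X)\rangle-\operatorname{div}v(X)\big]+\langle\theta-m_F(X),v(X)\rangle .$$
By Gaussian integration by parts, the bracket has mean zero and second moment $\mathbb E|v|^2+\mathbb E\operatorname{tr}((\nabla v)^2)$. The matrices $\nabla m_G$ and $\nabla m_F$ are posterior covariances, so they are positive semidefinite with trace at most $R^2$. The second moment is thus at most $4R^2+2R^4$. The remaining term is at most $4R^2$ in absolute value.

So $g$ has $L^2$ norm at most $6(R+R^2)$ under both $P_G$ and $P_F$. Averaging over $\theta$ gives $\int g\,dP_G=\operatorname{Reg}(G,m_F)$ and $\int g\,dP_F=0$. Therefore
$$\operatorname{Reg}(G,m_F)\le\Big(\int g^2\,d(P_G+P_F)\Big)^{1/2}\big(2\operatorname{TV}(P_G,P_F)\big)^{1/2},$$
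which gives the claim. ∎

### A.2 Proof of Proposition 4.2

A symmetric multilinear form on a Euclidean space attains its norm on the diagonal (Banach, 1938). Hence a homogeneous polynomial $p$ of degree $k$ satisfies $|p(u)-p(u')|\le k|u-u'|\sup_{|w|=1}|p(w)|$ for unit vectors $u,u'$. The supremum of $|p|$ on the sphere is therefore at most twice its maximum on $\mathcal N_k$.

We use this with (5) for degrees $k\ge K$, and use $(a+b)^2\le2a^2+2b^2$ for the lower degrees. This gives
$$\|\hat G-G\|_*^2\le4\Lambda(\hat G)+4\Lambda(G)\le8\Lambda(G).$$
By (3), the first sum in $\Lambda(G)$ has expectation at most $C\,12^KD_{K-1}/n$.

For the second sum, fix $k$. For unit $u$, the function $\mathrm{He}_k(\langle u,\cdot\rangle)$ lies in the range of $\Pi_k$ and has squared norm $k!$. By (3) and $\lfloor n/d\rfloor\ge n/(2d)$, each block average has variance at most $\sigma_k^2:=C\,3^kk!\,d/n$.

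Clipping cannot increase the error. If $|\hat p_k(u)-p_k(G,u)|>t\sigma_k$, then at least half of the $d$ block averages deviate by more than $t\sigma_k$. By Chebyshev's inequality and independence, this has probability at most $2^dt^{-d}$ for $t\ge1$. A union bound gives
$$\mathbb P\Big(\max_{u\in\mathcal N_k}|\hat p_k(u)-p_k(G,u)|>t\sigma_k\Big)\le(10k/t)^d .$$
As $d\ge2$, integrating in $t$ shows that the maximum has expectation at most $20k\sigma_k$.

Thus, for some $B$ depending only on $R$, the second sum has expectation at most
$$\sqrt{\frac dn}\sum_{k\ge K}\frac{B^k}{\sqrt{k!}}\le B^K\sqrt{\frac d{n\,K!}}\ \sum_{j\ge0}\frac{B^j}{\sqrt{j!}} .$$
The last series converges, which completes the proof. ∎

### A.3 Proof of Theorem 3.1

Let $K$ and $\rho$ be as in (4). Since $n\rho=\sqrt{nd/K!}$, the definition of $K$ gives
$$n\rho\le D_K,\qquad\max\{d,D_{K-1}\}\le\sqrt K\,n\rho . \tag{6}$$
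For the bound on $d$, we use $d\le n$ if $K=1$ and $d\le D_{K-1}$ otherwise. The upper bounds now follow from Proposition 4.2, Lemma 2.1(a) and (6).

For the lower bounds it suffices to treat $\mathfrak R_n$ and $\mathfrak H_n$. Call a family of priors *$\varepsilon$-separated* if, for any two distinct members and all $T$ and $Q$, both sums of losses in Lemma 2.1(b) are at least $2\varepsilon$. Suppose that the family has $N\ge16$ members. Let $I$ be the mutual information between a uniformly chosen member and the sample. Fano's inequality (Tsybakov, 2009, Chapter 2) gives
$$I\le\tfrac14\log N\quad\Longrightarrow\quad\min\{\mathfrak R_n,\mathfrak H_n\}\ge\varepsilon/2 . \tag{7}$$

We first bound $I$ for every family at once, following the global approach of Yang and Barron (1999). We then construct separated families and choose their parameters.

**Lemma A.1.** *There is $C_1\ge2$, depending only on $R$, such that $I\le C_1^Kn\rho$ for every finite family of priors on $B_R$.*

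*Proof.* For any law $Q$ on samples of size $n$, we have $I\le\sup_G\operatorname{KL}(P_G^{\otimes n}\|Q)$. Define $Q$ sequentially. Given the first $i$ observations, the next has law $\gamma$ if $i<d$. Otherwise it has law $P_{\hat G_i}$, where $\hat G_i$ is the output of Algorithm 1 on those observations, with the cut-off $K_i\le K$ that (4) assigns to sample size $i$.

By convexity, $\operatorname{KL}(P_G\|\gamma)\le R^2/2$. The chain rule and the upper bound just proved give
$$I\le\frac{dR^2}2+C^K\sum_{i=d}^{n-1}\sqrt{\frac d{i\,K_i!}} .$$
If $K_i=k$, then $i\le k!D_k^2/d$, so these terms sum to at most $2D_k$. The terms with $K_i=K$ also sum to at most $2n\rho$. The whole sum is therefore at most $2KD_{K-1}+2n\rho$, and (6) finishes the proof. ∎

Write $d=d_1+d_2$ with $d_1,d_2\ge1$. Take $q\ge1$ and distinct $q$-element subsets $S_1,\dots,S_M$ of $\{1,\dots,d_1\}$. For $\omega\in\{\pm1\}^{M\times d_2}$ with rows $\omega_j$, let $G_\omega$ be the law of
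$$\theta=\frac R{\sqrt2}\left(\frac{\xi}{\sqrt q},\ \Big(\prod_{i\in S_J}\xi_i\Big)\frac{\omega_J}{\sqrt{d_2}}\right)\in\mathbb R^{d_1}\times\mathbb R^{d_2}.$$
Here $J$ is uniform on $\{1,\dots,M\}$, and $\xi$ has independent uniform signs on $S_J$ and is zero elsewhere. Note that $|\theta|=R$. For $\lambda\in(0,1]$, put $G_\omega^\lambda=(1-\lambda)\delta_0+\lambda G_\omega$.

**Lemma A.2.** *Suppose that $Md_2\ge32$. There is a set of $N\ge16$ matrices $\omega$, with $\log N\ge Md_2/12$, for which the priors $G_\omega^\lambda$ are $\lambda^2c^q/(Mq!)$-separated. If $d_2=1$, the Kullback–Leibler divergence between any two of their mixtures is at most $\lambda^2C^q/(Mq!)$.*

*Proof.* The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{Md_2/8}$ matrices that differ pairwise in at least $Md_2/8$ entries. Let $\alpha$ be the indicator of $S_j\cup\{d_1+l\}$, so that $|\alpha|=q+1$. The monomial $\theta^\alpha$ vanishes unless $J=j$, and in that case the signs $\xi_i$ cancel. Hence
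$$a_\alpha(G_\omega^\lambda)=\frac\lambda M\Big(\frac R{\sqrt{2q}}\Big)^q\frac R{\sqrt{2d_2}}\,\omega_{jl}.$$
For two of the chosen matrices, the squared differences of these coefficients sum to at least
$$\frac{\lambda^2R^2}{4M}\Big(\frac{R^2}{2q}\Big)^q .$$
Separation follows from Lemma 2.1(b) and $q^q\le e^qq!$.

Now let $d_2=1$. The moment $\mathbb E[\theta^\alpha\mid J=j]$ depends on $\omega_j$ only if $\alpha$ is odd on all of $S_j\cup\{d\}$ and zero elsewhere. These sets of multi-indices are disjoint for different $j$, and they contain only degrees above $q$. Given $J=j$, the absolute values of the coordinates of $\theta$ form a fixed vector $t_j$ of norm $R$. So
$$\|G_\omega^\lambda-G_{\omega'}^\lambda\|_*^2\le\frac{4\lambda^2}{M^2}\sum_{j=1}^M\sum_{|\alpha|>q}\frac{4^{|\alpha|}t_j^{2\alpha}}{\alpha!}=\frac{4\lambda^2}M\sum_{k>q}\frac{(4R^2)^k}{k!}\le\frac{\lambda^2C^q}{Mq!}.$$
Lemma 2.1(a) gives the second claim. ∎

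To finish, set $C_2=144C_1$ and $C_3=2\log(8eC_2)$.

**Case 1: $d\ge e^{C_3}K^2$.** Take $d_1=\lceil d/2\rceil$, $d_2=\lfloor d/2\rfloor$, $\lambda=1$, and
$$M=\lceil C_2^Kn\rho/d\rceil,\qquad j=\lceil C_3K/\log d\rceil,\qquad q=K+j .$$
By (6), $32\le M\le2C_2^Kn\rho/d\le C_2^KD_K$. The assumption on $d$ gives $j\le K$ and $4K\le\sqrt d$. Using $D_K\le(2ed/K)^K$, we get
$$\binom{d_1}q\ge\Big(\frac d{4K}\Big)^{K}d^{j/2}\ge\Big(\frac d{4K}\Big)^Ke^{C_3K/2}\ge C_2^KD_K\ge M .$$
So the subsets $S_1,\dots,S_M$ exist.

Since $d_2\ge d/3$, Lemmas A.1 and A.2 give $\log N\ge C_2^Kn\rho/36\ge4I$. Moreover,
$$\frac{q!}{K!}\le q^j\le2K\,d^{(j-1)/2}\le2Ke^{C_3K/2}.$$
By (7) and $q\le2K$, both risks are at least
$$\frac{c^K}{M\,K!}\ge\frac{c^Kd}{n\rho\,K!}=c^K\rho .$$

**Case 2: $d<e^{C_3}K^2$.** Let $M=\binom{d-1}K$, which is zero if $K\ge d$. If $K<d$, then $D_K\le(2ed/K)^K\le(4e)^KM$. If $K\ge d$, then $D_K\le4^K$.

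Suppose first that $M<32$. Then (6) gives $\rho\le D_K/n\le C^K/n$. Consider the point masses at $0$ and at $(\min\{R,1\}/\sqrt n,0,\dots,0)$. They are $c/n$-separated, by Lemma 2.1(b) with $k=1$. The divergence between their sample laws is at most $1/2$. Le Cam's two-point method gives the lower bound $c/n\ge c^K\rho$.

Now suppose that $M\ge32$. Apply Lemma A.2 with $d_2=1$ and $q=K$. By (4), $K!M^2\ge(4e)^{-2K}n$. Since $I$ is at most $n$ times the largest pairwise divergence,
$$I\le\frac{n\lambda^2C^K}{M\,K!}\le\lambda^2C^KM .$$
So (7) applies with $\lambda=c^K$, and both risks are at least $c^K/(MK!)$. By (6),
$$M\le D_K\le(d+1)D_{K-1}\le(d+1)\sqrt K\,n\rho .$$
Hence $1/(MK!)\ge\rho/(d(d+1)\sqrt K)$. This is at least $c^K\rho$, because $d<e^{C_3}K^2$. ∎

### A.4 Proof of Theorem 3.3

**Upper bound.** We truncate using product weights, as in the polynomial approximation of functions of infinitely many variables (Cohen et al., 2010). Fix $p>1/(2s)$. Put $b=24^{1/p}$ and $w_\alpha=\prod_j(bj^{2s})^{\alpha_j}$. For every prior $F$ on $\Theta_s$, Jensen's inequality gives
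$$\sum_\alpha4^{|\alpha|}w_\alpha\,a_\alpha(F)^2\le\int\exp\Big(4b\sum_jj^{2s}\theta_j^2\Big)\,dF(\theta)\le e^{4bR^2}. \tag{8}$$
For $L\ge1$, summing a geometric series in each coordinate gives
$$\sum_{w_\alpha\le L}12^{|\alpha|}\le L^p\sum_\alpha12^{|\alpha|}w_\alpha^{-p}=L^p\prod_j\big(1-\tfrac12j^{-2sp}\big)^{-1}. \tag{9}$$
The product is finite because $2sp>1$.

Let $\hat a_\alpha=n^{-1}\sum_ih_\alpha(X_i)$. Let $\hat G$ minimise the finite sum $\sum_{w_\alpha\le L}4^{|\alpha|}(a_\alpha(F)-\hat a_\alpha)^2$ over priors $F$ on the compact set $\Theta_s$. The indices with $w_\alpha\le L$ contribute to $\|\hat G-G\|_*^2$ at most four times the value of this sum at $F=G$. By (8), the other indices contribute at most $4e^{4bR^2}/L$. So (3) and (9) give
$$\mathbb E\|\hat G-G\|_*^2\le C_{R,s,p}\big(L^p/n+1/L\big).$$
Take $L=n^{1/(1+p)}$ with $p$ close enough to $1/(2s)$, and apply Lemma 2.1(a).

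**Lower bound.** Projecting a denoiser $\hat T$ onto $B_R$ cannot increase its regret, so assume that it takes values there. Set $\hat\theta=\int\hat T\,d\gamma$. If $G=\delta_\theta$, then $m_G\equiv\theta$, and Cauchy–Schwarz gives
$$|\hat\theta-\theta|^2\le\operatorname{Reg}(\delta_\theta,\hat T)\int e_\theta^{-1}\,d\gamma\le e^{R^2}\operatorname{Reg}(\delta_\theta,\hat T).$$
For point masses the sample mean is sufficient, and it follows the Gaussian sequence model with noise variance $1/n$. By Pinsker's theorem (Tsybakov, 2009, Chapter 3), the minimax squared error over $\Theta_s$ in that model has order $n^{-2s/(2s+1)}$. ∎

### A.5 Proof of Theorem 3.4

In this proof, constants without a subscript are absolute. Put $\sigma^2=R^2/d\le1$. Let $\varphi$ be the standard Gaussian density, and let $q_t$ be the density of $\mathcal N(0,(1+t^2)I)$. Define $\iota_t(\theta,x)=\log(\varphi(x-\theta)/q_t(x))$.

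**Upper bound.** For fixed $\theta\in B_R$,
$$\iota_\sigma(\theta,\theta+Z)=\kappa+\frac{|\theta|^2-R^2+2\langle\theta,Z\rangle-\sigma^2(|Z|^2-d)}{2(1+\sigma^2)} .$$
This has mean at most $\kappa$ and variance at most $R^2$. Fix $\eta\in(0,1)$ and set $\tau=\kappa+R/\sqrt\eta$. Let $g_\theta(x)=\varphi(x-\theta)\mathbf 1\{\iota_\sigma(\theta,x)\le\tau\}$. Chebyshev's inequality gives $\int g_\theta\,dx\ge1-\eta$.

Let $G_M$ be the empirical measure of $M=\lceil e^\tau/\eta^2\rceil$ independent draws from $G$. Since $g_\theta(x)^2\le e^\tau q_\sigma(x)\varphi(x-\theta)$, Cauchy–Schwarz gives
$$\mathbb E\int\Big|\int g_\theta(x)\,d(G_M-G)(\theta)\Big|\,dx\le\sqrt{\frac{e^\tau}M}\int\sqrt{q_\sigma\,(G*\varphi)}\,dx\le\eta .$$
Adding the truncated mass, we get $\mathbb E\operatorname{TV}(P_{G_M},P_G)\le2\eta$.

Round the atoms to an $\eta$-net of $B_R$ with at most $(3R/\eta)^d$ points. This changes the mixture by at most $\eta$ in total variation. So there is a fixed list of $N$ priors, with $\log N\le Md\log(3R/\eta)$, whose mixtures approximate every $P_G$ within $3\eta$.

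The minimum distance estimator over $N$ candidates has expected total variation error at most three times the best approximation error plus $C\sqrt{\log(2N)/n}$ (Devroye and Lugosi, 2001, Chapters 6–7). It therefore achieves error $10\eta$ for some $n\le d\,e^{\kappa+C_\eta R}$. By Lemma 2.1(c), its expected regret is at most $24R^2\sqrt{10\eta}$. Choose $\eta$ so that this equals $\varepsilon R^2$.

**Lower bound.** Put $A=40$ and
$$t^2=\sigma^2(1-A/\sqrt d),\qquad\tau=\kappa-2AR,\qquad M=\lfloor e^\tau/A^2\rfloor .$$
For $R_0$ large, $t^2\ge\sigma^2/2$ and $M\ge1$. Draw $\zeta_1,\dots,\zeta_M$ independently from $\mathcal N(0,t^2I)$. Let $G$ give mass $1/M$ to each $\bar\zeta_j=\zeta_j\mathbf 1\{|\zeta_j|\le R\}$. Chebyshev's inequality gives $\mathbb P(|\zeta_j|>R)\le2/A^2$. We bound the regret averaged over this random prior. Let $J$ be the index of the atom that generates the test observation.

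*The oracle has small risk.* The variable $\iota_t(\zeta_J,\zeta_J+Z)$ has variance $dt^2/(1+t^2)\le R^2$. Its mean is
$$\frac d2\log(1+t^2)\ge\kappa-\frac{AR^2}{2\sqrt d}\ge\tau+AR .$$
So it is at most $\tau$ with probability at most $1/A^2$. For $j\ne J$, we have $\mathbb E\exp\iota_t(\zeta_j,\zeta_J+Z)=1$, so $\iota_t(\zeta_j,\zeta_J+Z)>\tau$ with probability at most $e^{-\tau}$.

Consider the rule that returns $\bar\zeta_j$ for the first $j$ with $\iota_t(\zeta_j,X)>\tau$, and zero if there is none. It errs with probability at most $2/A^2+1/A^2+Me^{-\tau}\le4/A^2$. The posterior mean does at least as well in squared error, so its average risk is at most $16R^2/A^2=R^2/100$.

*Every learned denoiser has large risk.* Let $n\le M/t^2$. Modify the experiment by using $\zeta_J$ in place of $\bar\zeta_J$ in every observation with index $J$. The two experiments agree with probability at least $1-2/A^2$.

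Let $V$ be the number of training observations with index $J$. In the modified experiment, condition on all indices, all other atoms and all observations. Then $\zeta_J$ is Gaussian with covariance $vI$, where
$$v=\frac{t^2}{1+(V+1)t^2}.$$
Since $\mathbb EV=n/M$, we have $Vt^2\le4$ with probability at least $3/4$. On this event $v\ge t^2/6\ge\sigma^2/12$.

By Anderson's inequality, any estimate is within squared distance $vd/2$ of $\zeta_J$ with conditional probability at most $\mathbb P(\chi_d^2\le d/2)\le8/d$. In the original experiment, the loss is therefore at least $R^2/24$ with probability at least $3/4-8/d-2/A^2\ge1/2$.

Combining the two bounds, $\mathfrak R_n(B_R)\ge R^2/48-R^2/100>R^2/100$ for all $n\le M/t^2$. Finally, $M/t^2\ge Md/R^2\ge d\,e^{\kappa-CR}$. ∎

### A.6 Proof of Theorem 4.1

Write $\hat G=\hat G_{\rm ML}$.

**(a)** Differentiating the likelihood in the direction of $\delta_\theta$ gives the usual optimality condition (Lindsay, 1983):
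$$\frac1n\sum_{i=1}^n\frac{e_\theta(X_i)}{f_{\hat G}(X_i)}\le1\qquad\text{for all }\theta\in B_R .$$
The left side integrates to one against $\hat G$, so equality holds for $\hat G$-almost every $\theta$.

Taking $\theta=RX_i/|X_i|$ shows that $f_{\hat G}(X_i)\ge n^{-1}e^{R|X_i|-R^2/2}$ for every $i$. Wherever equality holds, some $i$ has $e_\theta(X_i)\ge f_{\hat G}(X_i)$, and hence
$$\langle\theta,X_i\rangle\ge R|X_i|-R^2/2-\log n . \tag{10}$$

We have $\log n=O(\sqrt d)$. By Gaussian concentration and a union bound, with probability tending to one, every $X_i$ has norm $\sqrt d+O(d^{1/3})$ and first coordinate $O(d^{1/3})$. On this event, dividing (10) by $|X_i|$ shows that the last $d-1$ coordinates of $\theta$ have norm at least $\eta R-o(1)$. The first coordinate of $\theta$ is then at most
$$R\sqrt{1-\eta^2}+o(1)\le R(1-\eta^2/2)+o(1).$$
This holds uniformly for $\hat G$-almost every $\theta$, so it also bounds the first coordinate of $m_{\hat G}$ everywhere. The first coordinate of $m_G$ equals $R$, which proves (a).

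**(b)** We use the midpoint argument for convex classes (van de Geer, 2000) and reduce to extreme points as in Rakhlin et al. (2005). Let $\ell(u)=\log\frac{1+u}2$. This function is $1$-Lipschitz on $[0,\infty)$ and satisfies $\ell(u)\ge\frac12\log u$. Hence $\sum_i\ell\big((f_{\hat G}/f_G)(X_i)\big)\ge0$. For every prior $F$, Pinsker's inequality gives
$$-\int\ell(f_F/f_G)\,dP_G=\operatorname{KL}\Big(P_G\,\Big\|\,\frac{P_G+P_F}2\Big)\ge\tfrac12\operatorname{TV}(P_G,P_F)^2 .$$

Put $u_\theta=e_\theta/f_G$, and let $\xi_i$ be independent uniform signs. We apply symmetrisation and the contraction principle (Boucheron et al., 2013, Chapter 11), and then use that $f_F$ is linear in $F$. This gives
$$\mathbb E\operatorname{TV}(P_G,P_{\hat G})^2\le4\,\mathbb E\sup_{\theta\in B_R}\frac1n\sum_{i=1}^n\xi_iu_\theta(X_i). \tag{11}$$

Both $u_\theta(x)$ and $|\nabla_\theta u_\theta(x)|$ are at most $U(x)=(1+R+|x|)e^{R|x|}/f_G(x)$. Gaussian concentration gives $\int e^{t|x|}d\gamma\le e^{t\sqrt d+t^2/2}$ for $t\ge0$. With Hölder's inequality and (1), for every $p\ge2$ we obtain
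$$\int U^p\,dP_G\le C_{R,p}\,d^{p/2}e^{pR\sqrt d},\qquad\int u_\theta^2\,dP_G\le C .$$

Set $L=e^{(1+\eta/2)R\sqrt d}$ and fix $p>1+2/\eta$. The observations with $U(X_i)>L$ contribute at most $L^{1-p}\int U^p\,dP_G=o(1)$ to the expected supremum in (11).

For the other observations, replace $\theta$ by the nearest point of an $L^{-2}$-net of $B_R$. This costs at most $1/L$, and the net has log-cardinality $O(d^{3/2})$. The variables $\xi_iu_\theta(X_i)\mathbf 1\{U(X_i)\le L\}$ are centred, bounded by $L$, and have variance at most $C$. By Bernstein's inequality, the expected maximum of their averages over the net is at most
$$C\Big(\sqrt{d^{3/2}/n}+L\,d^{3/2}/n\Big).$$
This tends to zero when $\log n\ge(1+\eta)R\sqrt d$. All of these bounds are uniform in $G$, so Lemma 2.1(c) completes the proof. ∎
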